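# Penalized Laplace-Type Estimation without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-posteriors that impose equality constraints through an $\ell_p$ penalty. Gallant, Hong, Leung and Li (2022) give a Bernstein–von Mises theorem for constraints with a full-rank Jacobian and penalty parameters $\lambda_n\to\infty$, $\lambda_n=o(\sqrt n)$. We remove the rank condition. Suppose that the constraints are real analytic and correctly specified, that the criterion is locally asymptotically quadratic, and that criterion and penalty jointly identify the parameter. Then the quasi-posterior contracts at rate $\sqrt n$ and is asymptotically a Gaussian tilt of the penalty, uniformly over penalty parameters that may be as large as $e^{o(n)}$. For $\lambda_n\propto n^\beta$ it has a limit, which is a Gaussian tilt of a homogeneous measure except at finitely many rational $\beta$. On an open dense subset of the constraint set, penalties above a power of $n$ give the constrained normal limit. There, under the information equality, credible intervals for nondegenerate smooth functionals have exact pointwise asymptotic coverage. Examples show that neither the exceptional set nor the bound $e^{o(n)}$ can be removed.

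**Keywords:** penalized estimation, Laplace-type estimators, Bernstein–von Mises theorem, singular constraints

**JEL Codes:** C10, C11, C13

## 1 Introduction

A convenient way to impose nonlinear constraints $g(\theta)=0$ on an extremum estimator is to multiply its quasi-posterior by a kernel $\kappa(\lambda_n\sqrt n\,g(\theta))$ and run MCMC. The justification is due to Gallant, Hong, Leung and Li (2022), henceforth GHLL. Their Theorem 4 gives the limiting quasi-posterior, and their Theorem 5 deduces coverage of credible intervals. Both assume that the Jacobian of $g$ has full rank and that $1\ll\lambda_n\ll\sqrt n$.

These conditions fail in common situations. Rank restrictions on matrices are redundant and have singular points. A constraint written as a sum of squares has zero Jacobian wherever it holds. Penalty parameters are often raised until the estimates stop moving, so they are large and depend on the data. The application in GHLL itself uses sums of squares and $\lambda_n=10^7$ with 81 observations.

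We develop a theory with no rank condition. We retain correct specification and the local quadratic expansion of GHLL, and we assume that the criterion and the penalty together identify the parameter (Assumption 3). There are three results.

First, the quasi-posterior contracts at rate $\sqrt n$, with no logarithmic loss, and the criterion may be replaced by its quadratic approximation in the total variation of moments norm (Theorem 1). This holds uniformly in the penalty parameter. Analytic constraints permit $\lambda_n=e^{o(n)}$, and constraints with Lipschitz derivatives of order $N-1$ permit $\lambda_n=O(n^{(N-1)/2})$. Both bounds are sharp.

Second, for analytic constraints and $\lambda_n\propto n^\beta$, the quasi-posterior has a limit however singular the constraints are (Theorem 2). Finitely many rational values of $\beta$ separate regimes in which the limit is a Gaussian tilt of a homogeneous measure of fixed degrees. The same holds for $C^3$ constraints when $\beta<1$.

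Third, for any analytic constraints, the limit is the constrained normal law on an open dense subset of the constraint set, once $\lambda_n$ dominates a power of $n$ given by a Łojasiewicz exponent (Proposition 1 and Theorem 3). This includes constraints whose Jacobian vanishes on the entire constraint set. Under the information equality, credible intervals for smooth functionals with nonzero derivative along that set are then asymptotically exact, even with a data-dependent penalty. For full-rank constraints the restriction $\lambda_n=o(\sqrt n)$ is therefore not needed for exact coverage.

**Related Literature.** Laplace-type estimators are due to Chernozhukov and Hong (2003). Duan et al. (2020) and Presman and Xu (2023) study relaxed constraints as the penalty grows with the sample held fixed, a limit that goes back to Hwang (1980). Rosen and Xu (2026) obtain a normal limit for smooth penalties with weight proportional to $n$, which corresponds here to $p=2$ and fixed $\lambda$. They also analyze a constrained bootstrap under a full-rank Jacobian. Bernstein–von Mises theorems for distributions supported on a smooth manifold appear in Murph et al. (2022) and Tang et al. (2023). Smoothness of the constraint set does not suffice in our problem (Example 4). Drton (2009) and Dufour et al. (2013) treat frequentist tests of singular restrictions.

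The use of resolution of singularities for posteriors comes from Watanabe (2009), where the likelihood is singular and the prior is fixed. Larsson (2026) applies it to Langevin dynamics along the zero set of an analytic potential. Our problem has two independent small scales, one from the sample and one from the penalty. That a bound on ratios of prior masses removes logarithms from contraction rates is an idea of Ghosal et al. (2000). Our linear programs are related to the threshold polytopes of Libgober and Mustaţă (2011), and our use of Sard's theorem adapts the generic smoothness argument of algebraic geometry.

**Outline.** Section 2 states the assumptions and main results. Section 3 shows which conditions cannot be relaxed, and section 4 concludes. Proofs are in Appendix B.

## 2 Laplace-Type Estimators with Singular Constraints

Let $\hat Q_n$ be a measurable random criterion on $\Theta\subset\mathbb R^K$, let $g:\Theta\to\mathbb R^J$ with $J$ arbitrary, and put $\bar\Theta=\{\theta\in\Theta:g(\theta)=0\}$. The kernel is $\kappa=e^{-\rho}$, where $\rho(v)=\sum_j|v_j|^p$ for $0<p<\infty$. For $p=\infty$ it is $\kappa(v)=1(\|v\|\le1)$, with $\|\cdot\|$ the Euclidean norm. The quasi-posterior is

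$$\Pi_{n,\lambda}(d\theta)\propto\pi_0(\theta)\,e^{n\hat Q_n(\theta)}\,\kappa\big(\lambda\sqrt n\,g(\theta)\big)\,d\theta. \tag{1}$$

The penalty parameter ranges over a deterministic interval $I_n=[\underline\lambda_n,\bar\lambda_n]\subset(0,\infty)$. We describe (1) through

$$h=\sqrt n(\theta-\theta_0),\qquad v=\lambda\sqrt n\,g(\theta).$$

**Example 1.** Restrictions $f(\theta)=0$ can be aggregated into $g=\|f\|^2$. The Jacobian of $g$ is then zero on $\bar\Theta$. If $f$ is smooth and $\lambda_n=o(\sqrt n)$, then $v\to0$ for bounded $h$, so the penalty has no local effect in that range.

**Example 2.** A bound on the rank of a matrix is imposed by setting all minors of one size to zero. The minors typically outnumber the codimension of $\bar\Theta$, and $\bar\Theta$ is singular at matrices of lower rank.

### 2.1 Assumptions

**Assumption 1.** *$\Theta$ is compact, $\theta_0$ is interior to $\Theta$, $g$ is continuous, and $g(\theta_0)=0$. The prior $\pi_0$ is a probability density on $\Theta$ that is continuous and positive at $\theta_0$.*

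The next condition is the local expansion used by GHLL. It allows nonsmooth $\hat Q_n$ and singular $H_0$.

**Assumption 2.** *There are a continuous function $Q\le Q(\theta_0)$, a positive semidefinite matrix $H_0$, and random vectors $\Delta_n\to_d\mathcal N(0,\Omega)$ such that*

$$Q(\theta)=Q(\theta_0)-\tfrac12(\theta-\theta_0)'H_0(\theta-\theta_0)+o(\|\theta-\theta_0\|^2)$$

*and, with $L_n(h)=\Delta_n'h-\frac12h'H_0h$, for every $\delta_n\to0$,*

$$\sup_{\|h\|\le\delta_n\sqrt n}\frac{|n\{\hat Q_n(\theta_0+h/\sqrt n)-\hat Q_n(\theta_0)\}-L_n(h)|}{1+\|h\|^2}=o_P(1).$$

**Assumption 3** (Joint Identification). *There are $m_n\le n$ and $c_0,C>0$ such that (a) $n\sup_\Theta|\hat Q_n-Q|=o_P(m_n)$; (b) $\log(n+\bar\lambda_n)=o(m_n)$; and (c) for all large $n$ and all $\theta\in\Theta$,*

$$n\{Q(\theta_0)-Q(\theta)\}+\rho\big(\underline\lambda_n\sqrt n\,g(\theta)\big)\ge c_0\min\{\|h\|^2,m_n\}-C. \tag{2}$$

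The following lemma gives primitive conditions.

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $\sup_\Theta|\hat Q_n-Q|=o_P(1)$ and $\log(n+\bar\lambda_n)=o(n)$. Suppose $\theta_0$ is the only maximizer of $Q$ on $\bar\Theta$. Each of the following implies Assumption 3.*

*(a) $H_0$ is nonsingular and $\theta_0$ is the only maximizer of $Q$ on $\Theta$.*

*(b) $h'H_0h>0$ for all nonzero $h$ in the tangent cone of $\bar\Theta$ at $\theta_0$. For some $\ell\ge1$ with $p\ell\ge2$, we have $\operatorname{dist}(\theta,\bar\Theta)^\ell\le C\|g(\theta)\|$ near $\theta_0$ and $\liminf\underline\lambda_n/n^{(\ell-1)/2}>0$.*

*(c) $H_0$ is nonsingular, $p<\infty$, and $m_n=\min\{n,(\underline\lambda_n\sqrt n)^p\}$ satisfies Assumption 3(a) and (b).*

For analytic $g$, the distance bound in (b) holds for all large $\ell$ by the Łojasiewicz inequality.

**Remark 1.** Suppose Assumption 1 holds and $H_0$ is nonsingular on the tangent space. By Lemma 1(b) and (c), the hypotheses of GHLL then imply Assumption 3 whenever $p\ge2$ or $H_0$ is nonsingular. In the remaining case their Theorem 4 itself needs a further condition. Take $\Theta=[-1,1]^2$, $\theta_0=0$, a flat prior, $g=\theta_1$, $p=1$, $\lambda_n=n^{1/8}$, and

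$$n\hat Q_n=Zh_2-\tfrac12h_2^2+\min\{h_1^2,\sqrt n\}/\log n,\qquad Z\sim\mathcal N(0,1).$$

Their assumptions hold with $Q=-\theta_2^2/2$ and $a_n=\sqrt n$. The unnormalized density of $h_1$ is at most one for $|h_1|\le n^{1/8}$ and at least $\exp(\sqrt n/\log n-2n^{3/8})$ on $[n^{1/4},2n^{1/4}]$. Hence $h_1$ is not tight.

The last assumption concerns $g$ near $\theta_0$. Only its third alternative involves rank.

**Assumption 4.** *One of the following holds near $\theta_0$.*

*(a) $g$ is real analytic.*

*(b) For some integer $N\ge1$, $g$ has Lipschitz derivatives of order $N-1$, and $\bar\lambda_n=O(n^{(N-1)/2})$.*

*(c) $g$ is continuously differentiable and its Jacobian has rank $J$.*

### 2.2 Large-Sample Theory

Define the Gaussian tilt of the penalty by

$$\tilde\Pi_{n,\lambda}(d\theta)\propto e^{L_n(h)}\,\kappa(v)\,1(\|h\|^2\le\log n)\,d\theta,$$

and put $\omega=1+\|h\|+\|v\|$. Statements about suprema are in outer probability.

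**Theorem 1.** *Under Assumptions 1–4, for every $\alpha\ge0$,*

$$\sup_{\lambda\in I_n}\int\omega^\alpha\,d\Pi_{n,\lambda}=O_P(1),\qquad \sup_{\lambda\in I_n}\int\omega^\alpha\,d|\Pi_{n,\lambda}-\tilde\Pi_{n,\lambda}|=o_P(1).$$

The main step is a volume inequality. Enlarging the region $\{\|h\|\le1,\|v\|\le1\}$ to $\{\|h\|\le T,\|v\|\le T\}$ multiplies its volume near $\theta_0$ by at most a fixed power of $T$, uniformly in $n$ and $\lambda\in I_n$.

The next theorem identifies the limit.

**Theorem 2.** *Let Assumptions 1–3 hold for the single sequence $\lambda_n=\lambda_0n^\beta$, where $\lambda_0>0$ and $\beta\ge0$. Suppose that Assumption 4(a) holds, or that Assumption 4(b) holds with $\beta<(N-1)/2$.*

*(a) There is a nonzero Radon measure $\nu$ on $\mathbb R^K\times\mathbb R^J$, depending only on $g,\theta_0,\lambda_0,\beta$, such that*

$$P_\Delta(dh,dv)\propto e^{\Delta'h-h'H_0h/2}\,\kappa(v)\,\nu(dh,dv)$$

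*defines a probability measure for every $\Delta$. For every continuous $f$ of polynomial growth,*

$$\int f(h,v)\,d\Pi_{n,\lambda_n}=\int f\,dP_{\Delta_n}+o_P(1).$$

*(b) There is a finite set $\mathcal B\subset\mathbb Q$, depending only on $g$ and $\theta_0$ (and $N$), with the following property. To each interval of $[0,\infty)\setminus\mathcal B$ correspond rational numbers $d_1,d_2\ge0$ such that, when $\beta$ lies in that interval,*

$$\nu\{(t_1h,t_2v):(h,v)\in E\}=t_1^{d_1}t_2^{d_2}\,\nu(E) \tag{3}$$

*for all $t_1,t_2>0$ and Borel $E$. If also $p<\infty$, then under $P_\Delta$ the penalty $\rho(v)$ is independent of $h$ and has the $\mathrm{Gamma}(d_2/p,1)$ law, read as a point mass at zero if $d_2=0$.*

For full-rank constraints and $\beta>0$, the measure $\nu$ is Lebesgue measure on the tangent space times $\mathbb R^J$, and $(d_1,d_2)=(K-J,J)$. In general the degrees can be fractional. We now give a condition under which the limit is normal.

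**Definition 1.** The point $\theta_0$ is *ordinary with exponent* $\ell\ge1$ if there are $C^1$ coordinates $(\xi,\zeta)\in\mathbb R^k\times\mathbb R^{K-k}$ centered at $\theta_0$, with $\xi=S'(\theta-\theta_0)$ linear, such that:

(i) $g(\xi,0)=0$ and $\|\zeta\|^\ell\le C\|g(\xi,\zeta)\|$ near the origin.

(ii) There are continuous cutoffs $0\le\chi\le1$, equal to one near the origin and of arbitrarily small support, for which

$$M_\epsilon(\xi)=\int\chi(\xi,\zeta)\,\kappa\big(g(\xi,\zeta)/\epsilon\big)\,d\zeta\quad\text{satisfies}\quad\lim_{\xi\to0}\ \sup_{\epsilon>0}\left|\frac{M_\epsilon(\xi)}{M_\epsilon(0)}-1\right|=0. \tag{4}$$

Condition (ii) says that the penalty gives nearly equal weight to neighboring cross sections, whatever its strength.

**Proposition 1.** *(a) Suppose $g=\Gamma\circ f$ near $\theta_0$, where $f$ is a $C^1$ submersion, $f(\theta_0)=0$, $\Gamma(0)=0$ and $\|\zeta\|^\ell\le C\|\Gamma(\zeta)\|$. Then $\theta_0$ is ordinary with exponent $\ell$.*

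*(b) Suppose $g$ is real analytic on the interior of $\Theta$. Then there is a relatively open dense subset of $\bar\Theta\cap\operatorname{int}\Theta$, not depending on $p$, all of whose points are ordinary. It has full surface measure in every relatively open piece of $\bar\Theta\cap\operatorname{int}\Theta$ that is an analytic manifold.*

Part (a) covers full-rank constraints with $\ell=1$, and also constant-rank constraints by the rank theorem. It covers Example 1 with $\ell=2$ when $f$ is a submersion. Part (b) assumes nothing about the Jacobian.

At an ordinary point let $R=\partial\theta/\partial\xi'$ at the origin, so that the columns of $R$ span the tangent space of $\bar\Theta$. Put

$$u=S'h,\qquad\Sigma=(R'H_0R)^{-1},\qquad V=R\Sigma R'.$$

Write $\|\mu\|_\alpha=\int(1+\|x\|)^\alpha\,d|\mu|(x)$, and let $\mathcal L_{n,\lambda}$ denote a law under $\Pi_{n,\lambda}$.

**Theorem 3.** *Let Assumptions 1–4 hold, let $\theta_0$ be ordinary with exponent $\ell$, and suppose*

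$$\underline\lambda_n/n^{(\ell-1)/2}\to\infty. \tag{5}$$

*Then $R'H_0R$ is nonsingular, and the following hold for every $\alpha>0$, with all $o_P(1)$ terms uniform over $\lambda\in I_n$.*

*(a) $\|\mathcal L_{n,\lambda}(u)-\mathcal N(\Sigma R'\Delta_n,\Sigma)\|_\alpha=o_P(1)$ and $\int\|h-Ru\|^\alpha\,d\Pi_{n,\lambda}=o_P(1)$.*

*(b) Under Assumption 4(c), take $\zeta=g$ and $\ell=1$, and let $P_\kappa$ have density proportional to $\kappa$. Then*

$$\|\mathcal L_{n,\lambda}(u,v)-\mathcal N(\Sigma R'\Delta_n,\Sigma)\otimes P_\kappa\|_\alpha=o_P(1).$$

*(c) Let $\phi:\Theta\to\mathbb R$ be bounded, measurable and differentiable at $\theta_0$, with gradient $\Lambda$. Its posterior mean $\phi^*$ and its posterior quantiles $\phi_\tau^*$, $0<\tau<1$, satisfy*

$$\sqrt n\{\phi^*-\phi(\theta_0)\}=\Lambda'V\Delta_n+o_P(1),\qquad\sqrt n(\phi^*_\tau-\phi^*)=\Phi^{-1}(\tau)\sqrt{\Lambda'V\Lambda}+o_P(1).$$

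*If $R'\Lambda\ne0$ and $R'\Omega R=R'H_0R$, then for every data-dependent choice of $\lambda\in I_n$,*

$$P\big(\phi^*_{\tau/2}<\phi(\theta_0)<\phi^*_{1-\tau/2}\big)\to1-\tau.$$

Combining Theorem 3 with Lemma 1(b) gives a version with primitive conditions.

**Corollary 1.** *Let $p\ge2$, and let Assumptions 1, 2 and either 4(a) or 4(c) hold. Suppose that $\sup_\Theta|\hat Q_n-Q|=o_P(1)$ and that $\theta_0$ is the only maximizer of $Q$ on $\bar\Theta$. If $\theta_0$ is ordinary with exponent $\ell$ and $R'H_0R$ is nonsingular, the conclusions of Theorem 3 hold whenever*

$$n^{(\ell-1)/2}\ll\underline\lambda_n\le\bar\lambda_n\le e^{o(n)}.$$

**Remark 2.** Theorem 3(b) has the product limit of Theorem 4 in GHLL, with the constraint itself in place of its linearization at the constrained estimator. If $g$ is $C^2$ and $\lambda_n=o(\sqrt n)$, the change between the two coordinates tends to the identity in $C^1$ on compact sets, and their statement follows after recentering. Their Example 6 shows that $\lambda_n=o(\sqrt n)$ is needed in linear coordinates. Theorem 3(c) shows that it is not needed for coverage when $R'\Lambda\ne0$. We make no coverage claim when $R'\Lambda=0$.

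## 3 Sharpness of the Conditions

Consider the normal location model $\hat Q_n(\theta)=-\frac12\|\theta-Z/\sqrt n\|^2$ with $Z\sim\mathcal N(0,I_K)$. Take $\theta_0=0$, $\Theta=[-1,1]^K$, a flat prior and $p=2$. Assumptions 1–3 hold whenever $\log(n+\bar\lambda_n)=o(n)$, and the information equality holds. In the two examples $\lambda_n=n^\beta$.

**Example 3.** Let $K=4$ and $g=\theta_2^2+\theta_3^2+\theta_4^2-\theta_1^3$, so that

$$v=n^{\beta-1/2}(h_2^2+h_3^2+h_4^2)-n^{\beta-1}h_1^3.$$

Polar coordinates in $(h_2,h_3,h_4)$ show that the volume element of $(h_1,v)$ is proportional to $(v+n^{\beta-1}h_1^3)_+^{1/2}\,dh_1\,dv$. For $\beta>1/2$, bounded $(h_1,v)$ forces $(h_2,h_3,h_4)\to0$. There are three regimes.

| Range | Limiting density of $h_1$, up to a constant | $(d_1,d_2)$ | Limiting coverage for $\theta_1$ |
|---|---|---|---|
| $0\le\beta<1/2$ | $e^{-(h_1-Z_1)^2/2}$ | $(4,0)$ | $1-\tau$ |
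| $1/2<\beta<1$ | $e^{-(h_1-Z_1)^2/2}$ | $(1,3/2)$ | $1-\tau$ |
| $\beta>1$ | $(h_1)_+^{3/2}e^{-(h_1-Z_1)^2/2}$ | $(5/2,1)$ | $0$ |

Thus the exceptional set in Proposition 1(b) cannot be removed.

**Example 4.** Let $K=2$ and $g=\theta_2(\theta_1^2+\theta_2^2)$, so that $\bar\Theta$ is a line segment. The set $\{|g|\le1\}\subset\mathbb R^2$ has finite area, and $\{|g|\le\epsilon\}$ is its dilation by $\epsilon^{1/3}$. For $\beta>1$ we have $(\lambda_n\sqrt n)^{-1/3}=o(n^{-1/2})$, so the quasi-posterior of $h$ collapses to zero and $(d_1,d_2)=(0,2/3)$. A smooth constraint set therefore does not guarantee the constrained normal limit.

The rate conditions are also sharp.

**Proposition 2.** *(a) In the normal location model with $K=1$, suppose $\limsup n^{-1}\log\lambda_n>0$. Then there is a polynomial $g$ with $g(0)=0\ne g'(0)$ for which the quasi-posterior is inconsistent.*

*(b) In the same model, suppose $\limsup\lambda_n/n^{(N-1)/2}=\infty$. Then there is a $g$ with $g(0)=0$ and Lipschitz derivative of order $N-1$ for which $h$ is not tight under the quasi-posterior.*

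*(c) Let the hypotheses of Theorem 3 other than (5) hold, with $k<K$ and $\|g(\theta)\|\le C\|\theta-\theta_0\|^\ell$ near $\theta_0$. Then (5) is necessary for the conclusion of Theorem 3(a).*

For a sum of squares of full-rank restrictions, part (c) shows that the constrained normal limit requires $\lambda_n/\sqrt n\to\infty$.

## 4 Conclusion

For correctly specified analytic constraints and a jointly identified, locally quadratic criterion, penalized quasi-posteriors contract at the parametric rate without a rank condition. With a large enough penalty they have the usual constrained normal limit at generic points of the constraint set. At the remaining points they still converge for power-law penalties, but credible intervals can fail. Our results are uniform in the penalty parameter and pointwise in $\theta_0$. They do not address misspecified or estimated constraints, or the mixing time of a sampler.

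## A Commonly Used Symbols

| Symbol | Meaning |
|---|---|
| $r=n^{-1/2}$, $\epsilon=r/\lambda$ | the two scales, so $h=(\theta-\theta_0)/r$ and $v=g(\theta)/\epsilon$ |
| $U$ | a small closed ball in $\Theta$ centered at $\theta_0$ |
| $W=W(r,\epsilon)$ | volume of the set of $\theta\in U$ with $\Vert\theta-\theta_0\Vert\le r$ and $\Vert g(\theta)\Vert\le\epsilon$ |
| $\mu$ | Lebesgue measure on $U$ divided by $W$ |
| $y^a$, $y^{c-1}$ | $\prod_iy_i^{a_i}$ and $\prod_iy_i^{c_i-1}$ |
| $C$, $D$ | constants free of $n$ and $\lambda$, which may change between lines |

## B Proofs

We use three published results.

**(R)** (Hironaka, 1964; Atiyah, 1970; Watanabe, 2009, Theorem 2.3.) Let $F$ be real analytic and not identically zero near a point of $\mathbb R^K$ at which it vanishes. There is a proper analytic map $\sigma$ from a $K$-dimensional analytic manifold to a neighborhood of that point which is an isomorphism over $\{F\ne0\}$. Every zero of $F\circ\sigma$ is the origin of a chart in which $F\circ\sigma$ and $\det D\sigma$ are monomials times nonvanishing analytic functions.

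**(S)** (Bierstone and Milman, 1988, sections 2 and 6.) In the zero set of a real analytic map $g$, the points near which the set is an analytic manifold form a relatively open dense subset. Locally, some power of the distance to the zero set is at most $C\|g\|$.

**(O)** (Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3.) A finite parameterized integral of a globally subanalytic function is a polynomial in globally subanalytic functions of the parameters and their logarithms. It is therefore definable in $\mathbb R_{\mathrm{an},\exp}$. This structure is o-minimal (van den Dries et al., 1994), so a bounded definable function of $r$ has a limit as $r\downarrow0$.

Two elementary facts accompany (R). First, by unique factorization, each analytic factor of a monomial times a unit is again a monomial times a unit. Second, suppose $G$ is an analytic vector function and $\|G\|^2$ has this form. Its exponent is even, say $2b$, and $|G_i|\le C|y^b|$. Hence $G=y^bB(y)$ with $B$ analytic and nonvanishing. If some $b_i>0$, replacing $y_i$ by $y_i\|B\|^{1/b_i}$ makes $\|B\|\equiv1$ and preserves all monomial forms.

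**Lemma B.1.** *Under Assumptions 1 and 4, the ball $U$ can be chosen so that, for all large $n$, all $\lambda\in I_n$ and all $T\ge1$,*

$$W(Tr,T\epsilon)\le CT^DW(r,\epsilon). \tag{6}$$

*For analytic $g$, (6) holds for all small $r$ and all $\epsilon>0$.*

**Proof.** *Analytic constraints.* The claim is immediate if $g\equiv0$ near $\theta_0$. Otherwise apply (R) to $\|\theta-\theta_0\|^2\|g\|^2$. Each point of the compact fiber $\sigma^{-1}(\theta_0)$ is the center of a chart in which

$$\sigma(y)-\theta_0=y^aA(y),\qquad g(\sigma(y))=y^bB(y),$$

and $|\det D\sigma|$ is $|y^{c-1}|$ times a positive function. Here $A$ is nonvanishing, $\|B\|\equiv1$, all $c_i\ge1$, and $a\ne0$. Also $b\ge a$ componentwise, because $\|g\|\le C\|\theta-\theta_0\|$.

Finitely many small cubes in such charts cover the fiber. By properness they cover $\sigma^{-1}(U)$ for small $U$. Take a continuous partition of unity on $\sigma^{-1}(U)$ whose members are positive at the centers of their cubes. Split each cube into orthants and rescale. For bounded Borel $F$ vanishing outside $U$, this gives

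$$\int F\,d\theta=\sum_j\int_{(0,1)^K}F(\sigma_j(y))\,w_j(y)\,y^{c-1}\,dy. \tag{7}$$

The data $a,b,c,A,B$ depend on $j$. The functions $A,B$ and $w_j\ge0$ are continuous on the closed cube, $A$ is nonvanishing, $\|B\|$ is a positive constant, and $w_j(0)>0$.

Define

$$W_j(r,\epsilon)=\int_{(0,1)^K}1(y^a\le r,\ y^b\le\epsilon)\,y^{c-1}\,dy.$$

Choose $i$ with $b_i\ge a_i\ge1$. Dividing $y_i$ by $T$ maps the region for $(Tr,T\epsilon)$ into the region for $(r,\epsilon)$. Hence

$$W_j(Tr,T\epsilon)\le T^DW_j(r,\epsilon)\qquad(r,\epsilon>0,\ T\ge1). \tag{8}$$

By (7) and (8), $W\le C\sum_jW_j$ for all $r$ and $\epsilon$.

Conversely, shrink the region defining $W_j$ by a small fixed factor in every coordinate. On the image, $w_j$ is bounded below, $\|\sigma_j-\theta_0\|\le r$ and $\|g\circ\sigma_j\|\le\epsilon$. So $W_j\le CW$ when $r$ is at most the radius of $U$. Thus

$$W\asymp\sum_jW_j, \tag{9}$$

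and (6) follows.

*Finitely differentiable constraints.* Let $P$ be the Taylor polynomial of $g$ of degree $N-1$, and let $W_P$ be its volume function. We have $\|g-P\|\le C\|\theta-\theta_0\|^N$ and $r^N\le C\epsilon$. For a small fixed $\eta>0$, the analytic case gives

$$W(Tr,T\epsilon)\le W_P(CT^Nr,CT^N\epsilon)\le C'T^{ND}W_P(\eta r,\eta\epsilon)\le C'T^{ND}W(r,\epsilon).$$

This also shows that $W\asymp W_P$.

*Full-rank constraints.* Complete $g$ to a bi-Lipschitz coordinate system. Then $W(r,\epsilon)\le Cr^{K-J}\min(r,\epsilon)^J$ for all $r$ and $\epsilon$, with a matching lower bound for small $r$. ∎

**Proof of Lemma 1.** In (a), the expansion of $Q$ and compactness give $Q(\theta_0)-Q(\theta)\ge c_0\|\theta-\theta_0\|^2$ on $\Theta$. Take $m_n=n$.

In (b), we claim that near $\theta_0$,

$$Q(\theta_0)-Q(\theta)+\operatorname{dist}(\theta,\bar\Theta)^2\ge c_0\|\theta-\theta_0\|^2.$$

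Otherwise both terms on the left are $o(\|\theta-\theta_0\|^2)$ along a sequence tending to $\theta_0$. A limit direction $h$ of that sequence lies in the tangent cone and has $h'H_0h=0$, a contradiction. The distance bound and compactness now give $Q(\theta_0)-Q+\|g\|^{2/\ell}\ge c_0\|\theta-\theta_0\|^2$ on $\Theta$, after decreasing $c_0$. Since $p\ge2/\ell$, we have $\rho(\underline\lambda_n\sqrt n\,g)\ge n\|g\|^{2/\ell}/C-C$. So (2) holds with $m_n=n$.

In (c), the first term of (2) suffices near $\theta_0$. Elsewhere $Q(\theta_0)-Q+\rho(g)\ge c_0$ by compactness, so the left side of (2) is at least $c_0m_n$. ∎

**Proof of Theorem 1.** Multiplying $m_n$ by a sequence that tends to zero slowly enough preserves Assumption 3. We may therefore assume $m_n=o(n)$. All bounds below are uniform in $\lambda\in I_n$.

Put $\hat L_n=n\{\hat Q_n-\hat Q_n(\theta_0)\}$ and $q_n=n\{Q(\theta_0)-Q\}\ge0$. Because $\rho$ is nondecreasing along rays, (2) holds for every $\lambda\in I_n$. Therefore

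$$e^{-q_n}\kappa(v)\le Ce^{-c_0\min(\|h\|^2,m_n)/2}\,\kappa(v)^{1/2}. \tag{10}$$

Consider first the region $\|h\|^2\le m_n$, which lies in $U$ for large $n$. By Assumption 2, the functions $\hat L_n$, $L_n$ and $\Delta_n'h-q_n$ differ there by $o_P(1)(1+\|h\|^2)$. Hence

$$\max(e^{\hat L_n},e^{L_n})\,\kappa(v)\le O_P(1)\,G(h,v),\qquad G(h,v)=e^{-c_0\|h\|^2/4}\kappa(v)^{1/2}. \tag{11}$$

Lemma B.1 says that $\mu(\max(\|h\|,\|v\|)\le T)\le CT^D$. Summing over dyadic shells gives, for every $\alpha$,

$$\int\omega^\alpha G\,d\mu\le C_\alpha. \tag{12}$$

We have $|e^x-e^y|\le|x-y|\max(e^x,e^y)$, and $\pi_0/\pi_0(\theta_0)\to1$ uniformly on this region. So (11) and (12) imply

$$\int_{\|h\|^2\le m_n}\omega^\alpha\left|\frac{\pi_0}{\pi_0(\theta_0)}e^{\hat L_n}-e^{L_n}1(\|h\|^2\le\log n)\right|\kappa(v)\,d\mu=o_P(1).$$

The truncation at $\log n=o(m_n)$ contributes $O_P(1/\log n)$, by (12) with $\alpha+2$.

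Now consider $\|h\|^2>m_n$. There $\hat L_n\le-q_n+o_P(m_n)$ and $\omega^\alpha\kappa^{1/2}\le Cn^{\alpha/2}$. Since $g$ is Lipschitz near $\theta_0$,

$$1/W\le C\min(r,\epsilon)^{-K}\le C(n+\bar\lambda_n)^{2K}.$$

By (10) and Assumption 3(b),

$$\frac1W\int_{\|h\|^2>m_n}\omega^\alpha\pi_0e^{\hat L_n}\kappa(v)\,d\theta\le Cn^{\alpha/2}(n+\bar\lambda_n)^{2K}e^{-c_0m_n/2+o_P(m_n)}=o_P(1).$$

Thus the two unnormalized measures differ by $o_P(1)$ in the weighted norm, and their weighted masses are $O_P(1)$. Finally, the set $\{\|h\|\le1,\|v\|\le1\}$ has $\mu$-measure one, so

$$\int_{\|h\|\le1,\ \|v\|\le1}e^{L_n}\kappa(v)\,d\mu\ge e^{-J-\|H_0\|-\|\Delta_n\|}. \tag{13}$$

The normalizing constants are therefore bounded away from zero in probability, and both claims follow. ∎

**Proof of Theorem 2.** Put $\gamma=1+2\beta$, so that $\epsilon=r^\gamma/\lambda_0$, and let $r$ vary continuously. Let $\nu_r$ be the image of $\mu$ under $(h,v)$.

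*Step 1: reduction to analytic constraints.* Under Assumption 4(b) we have $\gamma<N$. For bounded $h$, replacing $g$ by its Taylor polynomial $P$ changes $v$ by $O(r^{N-\gamma})=o(1)$. We may normalize $\mu$ by $W_P\asymp W$. Then $\nu_r$ has the same vague limit as the measure built from $P$. In Steps 2 and 4 we may thus take $g$ analytic. If $g\equiv0$ near $\theta_0$, then $\nu$ is proportional to $\mathrm{Leb}\otimes\delta_0$ and $(d_1,d_2)=(K,0)$. Otherwise (7) is available.

*Step 2: vague convergence.* Let $f$ be continuous, semialgebraic and compactly supported. By (O), both $W(r,\epsilon)$ and $\int_Uf((\theta-\theta_0)/r,g/\epsilon)\,d\theta$ are definable functions of $(r,\epsilon)$. So $r\mapsto\int f\,d\nu_r$ is definable. It is bounded by (6), and hence converges. Such $f$ uniformly approximate any compactly supported continuous function, with supports in a fixed compact set. Therefore $\nu_r$ converges vaguely to a Radon measure $\nu$, and $\nu(\|h\|\le1,\|v\|\le1)\ge1$.

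For $p=\infty$ we also need $\nu(\|v\|=1)=0$. In each chart $\|v\|$ is a constant multiple of $y^b/\epsilon$. For $1/2<t<1$, (8) gives $W_j(r',t\epsilon')\ge t^{2D}W_j(r',\epsilon'/t)$ for all $r',\epsilon'$. With (7)–(9), this yields

$$\nu_r(\|h\|<T,\ t<\|v\|<1/t)\le C_T(1-t^{2D}).$$

The set is open, so the bound passes to $\nu$. Now let $t\uparrow1$.

*Step 3: proof of (a).* For every $p$, the kernel is continuous $\nu$-almost everywhere. Let $f$ be continuous with polynomial growth. As in (11), on the support of $\nu_r$ and for large $n$,

$$|f|\,e^{\Delta'h-h'H_0h/2}\kappa(v)\,1(\|h\|^2\le\log n)\le C\omega^\alpha G$$

for some $\alpha$, uniformly over bounded $\Delta$. By (12), the tails of these integrals are uniformly small. Vague convergence then shows that the corresponding $\nu$-integral is finite, and that the $\nu_r$-integrals, with $f$ in place of $|f|$, converge to it uniformly over bounded $\Delta$. For $f=1$ the limit is bounded away from zero over bounded $\Delta$. Since $\Delta_n=O_P(1)$, Theorem 1 gives (a).

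*Step 4: homogeneity.* Put $s=\log(1/r)$ and $x_i=-\log y_i$. In chart $j$ the measure in (7) is $w_je^{-c'x}dx$ on $(0,\infty)^K$, and

$$h=e^{s-a'x}A(y),\qquad v=\lambda_0e^{\gamma s-b'x}B(y).$$

For $\gamma>0$ consider the dual pair of linear programs

$$\psi_j(\gamma)=\min\{c'z:z\ge0,\ a'z\ge1,\ b'z\ge\gamma\}=\max\{d_1+d_2\gamma:d_1,d_2\ge0,\ d_1a+d_2b\le c\}.$$

The dual feasible set is a compact rational polygon. So each $\psi_j$, and $\psi=\min_j\psi_j$, has finitely many linear pieces, with nonnegative rational coefficients. Let $\mathcal B$ consist of those $\beta$ for which $\gamma$ is a breakpoint of one of these functions, or equals $b_i/a_i$ for some chart and some $i$ with $a_i>0$. This set is finite and rational. On each remaining interval, write $\psi(\gamma)=d_1+d_2\gamma$. Fix $\beta\notin\mathcal B$.

We first locate the mass. The region defining $W_j$ is contained in $\{c'x\ge s\psi_j-C\}$. It contains a unit cube at bounded distance from $sz$, for any primal solution $z$. Hence $W_j=e^{-s\psi_j+o(s)}$. By (9), charts with $\psi_j(\gamma)>\psi(\gamma)$ are negligible.

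Take a chart with $\psi_j(\gamma)=\psi(\gamma)$. Both functions are linear near $\gamma$ and $\psi_j\ge\psi$, so they agree near $\gamma$. Thus $(d_1,d_2)$ solves the dual program of this chart. Let $\mathcal Z$ be its compact set of primal solutions. If $(h,v)$ is bounded, then $x/s$ is primal feasible up to $O(1/s)$. If in addition $x/s$ lies outside a fixed neighborhood of $\mathcal Z$, compactness gives $c'x/s\ge\psi+\eta$ for some $\eta>0$ and all large $s$. Such $x$ contribute $o(W)$.

We next construct translations that act as dilations. Fix $\tau_1,\tau_2\in\mathbb R$ and $z\in\mathcal Z$, and let $\mathcal S=\{i:z_i>0\}$. There is a vector $\bar x$ supported on $\mathcal S$ such that

$$a'\bar x=\tau_1\ \text{ if }a'z=1,\qquad b'\bar x=\tau_2\ \text{ if }b'z=\gamma.$$

Indeed, a binding constraint has a nonzero coefficient on $\mathcal S$. If both bind, then $a_{\mathcal S}$ and $b_{\mathcal S}$ are linearly independent, since otherwise $b_{\mathcal S}=\gamma a_{\mathcal S}$ and $\beta\in\mathcal B$. By complementary slackness, $c_{\mathcal S}=d_1a_{\mathcal S}+d_2b_{\mathcal S}$, and the multiplier of a slack constraint is zero. In all cases,

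$$c'\bar x=d_1\tau_1+d_2\tau_2.$$

Choose a neighborhood $O_z$ of $z$ in $\mathbb R^K$ on which the coordinates in $\mathcal S$, and the slacks of the constraints not binding at $z$, are bounded away from zero. Let $f$ be continuous and compactly supported. Uniformly for $x/s\in O_z$, as $s\to\infty$, the translation $x\mapsto x+\bar x$ has three properties:

- It respects the orthant, because it moves only coordinates of order $s$.
- It changes $y$, and hence $A$, $B$ and $w_j$, by $o(1)$.
- It replaces bounded $(h,v)$ by $(e^{-\tau_1}h,e^{-\tau_2}v)+o(1)$. For a slack constraint this holds because the corresponding component is $o(1)$ both before and after.

Let $\varphi$ be continuous with compact support in $O_z$. The translation changes $\varphi(x/s)$ by $o(1)$. A change of variables therefore gives

$$\int\varphi(x/s)f(h,v)\,w_je^{-c'x}dx=e^{-d_1\tau_1-d_2\tau_2}\int\varphi(x/s)f(e^{-\tau_1}h,e^{-\tau_2}v)\,w_je^{-c'x}dx+o(W).$$

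The error is $o(W)$ because all the integrands vanish outside $\{y^a\le Cr,\ y^b\le C\epsilon\}$.

Cover $\mathcal Z$ by finitely many $O_z$, and sum over a partition of unity on a neighborhood of $\mathcal Z$. Then sum over charts, divide by $W$, and let $r\to0$. We obtain

$$\int f(e^{-\tau_1}h,e^{-\tau_2}v)\,d\nu=e^{d_1\tau_1+d_2\tau_2}\int f\,d\nu,$$

which is (3).

Finally, let $p<\infty$. For bounded Borel $E$ and $t>0$, (3) gives

$$\nu(h\in E,\ \rho(v)\le t)=t^{d_2/p}\,\nu(h\in E,\ \rho(v)\le1).$$

So the image of $\nu$ under $(h,\rho(v))$ is a product measure. Multiplying its second factor by $e^{-t}$ gives the Gamma law. ∎

**Proof of Proposition 1.** For (a), take $\zeta=f$ and complete it to a coordinate system with linear functions $\xi$. For a product cutoff, $M_\epsilon(\xi)$ does not depend on $\xi$ near zero.

For (b), by (S) it suffices to work near a point where $\bar\Theta$ is a $k$-dimensional analytic manifold, and to find there an open set of ordinary points of full measure. Writing the manifold as a graph gives analytic coordinates $(\xi,\zeta)$ with $\xi$ affine and $\bar\Theta=\{\zeta=0\}$. Condition (i) follows from (S). Condition (ii) is trivial if $k=0$ or $k=K$, so assume $0<k<K$. Apply (R) to $\|g\|^2$ in these coordinates, and cover the zeros of $g\circ\sigma$ by countably many monomial charts.

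Call a point *transversal* if, in some such chart, the map $(\xi\circ\sigma,y_{\mathcal S})$ is a submersion at that point, where $\mathcal S$ indexes its vanishing coordinates. Transversal points form an open set. Call $\xi_0$ *good* if every point of $\sigma^{-1}(\xi_0,0)$ is transversal. By properness, the good values form an open set. By Sard's theorem, almost every $\xi_0$ is a regular value of $\xi\circ\sigma$ on every coordinate subspace of every chart. Every such value is good. It remains to prove (4) at a good $\xi_0$.

At each point of the fiber, complete $(\xi\circ\sigma,y_{\mathcal S})$ to coordinates $(\xi,z)$, where $z\in\mathbb R^{K-k}$ includes $y_{\mathcal S}$ and vanishes at the point. Then $g\circ\sigma=z^bB(\xi,z)$ with $b\ne0$, and the absolute Jacobian is $|z^{c-1}|$ times a positive function. Changing one $z_i$ makes $\|B\|\equiv1$ and leaves $\xi$ intact.

Finitely many centered boxes in these charts cover $\sigma^{-1}(\operatorname{supp}\chi)$, for any cutoff $\chi$ of small enough support around $(\xi_0,0)$. A partition of unity as in Lemma B.1 gives

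$$\int\chi F(\xi,\zeta)\,d\zeta=\sum_j\int F(\sigma_j(\xi,z))\,w_j(\xi,z)\,|z^{c-1}|\,dz, \tag{14}$$

where $w_j\ge0$ is continuous, compactly supported in its box, and positive at $(\xi_0,0)$. For continuous $F$, change of variables gives (14) for almost every $\xi$, and continuity gives it for every $\xi$. For each $\xi$ it is thus an identity of measures, and it holds for bounded Borel $F$.

Take $F=\kappa(g/\epsilon)$. Put $N_j(\epsilon)=\int1(|z^b|\le\epsilon)|z^{c-1}|\,dz$, integrating over the $z$-range of box $j$. The scalings that proved (8) and (9) give

$$N_j(T\epsilon)\le T^DN_j(\epsilon),\qquad\sum_jN_j(\epsilon)\le CM_\epsilon(\xi_0). \tag{15}$$

For $p<\infty$ we have $\rho(tB)=|t|^p\rho(B)$, and $\rho(B)$ is uniformly continuous and bounded away from zero. Hence, for some $\eta>0$,

$$|\kappa(tB(\xi,z))w_j(\xi,z)-\kappa(tB(\xi_0,z))w_j(\xi_0,z)|\le\delta(\xi)\,e^{-\eta|t|^p},$$

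where $\delta(\xi)\to0$ as $\xi\to\xi_0$ and $\delta$ does not depend on $t$ or $z$. For $p=\infty$ the same holds with $1(|t|\le1)$ in place of the exponential, because $\|B\|\equiv1$. Set $t=z^b/\epsilon$ and sum over dyadic ranges of $|t|$. By (15),

$$|M_\epsilon(\xi)-M_\epsilon(\xi_0)|\le C\delta(\xi)M_\epsilon(\xi_0)\qquad\text{for all }\epsilon>0.$$

This is (4). ∎

**Proof of Theorem 3.** Apply (2) at the point $(\xi,\zeta)=(ru,0)$ and let $n\to\infty$. This gives $\frac12u'R'H_0Ru\ge c_0\|Ru\|^2-C$ for all $u$, so $R'H_0R$ is positive definite.

Choose $\chi$ supported in $U$ and in a neighborhood where condition (i) holds and the coordinates are bi-Lipschitz. On its support,

$$\sqrt n\|\zeta\|\le\delta_n\|v\|^{1/\ell},\qquad\delta_n=C\big(n^{(\ell-1)/2}/\underline\lambda_n\big)^{1/\ell}\to0. \tag{16}$$

So $h=Ru+o(1)$ there, uniformly for bounded $(u,v)$. Also $\|h-Ru\|\le C\|h\|$ on $\Theta$. The moment bound in Theorem 1 now gives the second claim of (a).

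Fix $A\ge\|S\|$ and let $E_A=\{\theta\in\operatorname{supp}\chi:\|u\|\le A\}$. Let $j_0$ be the absolute Jacobian determinant of $(\xi,\zeta)\mapsto\theta$ at the origin. On $E_A$ compare the measures

$$\mu_1=e^{L_n(h)}\kappa(v)1(\|h\|^2\le\log n)\frac{d\theta}W,\qquad\mu_2=j_0e^{L_n(Ru)}\chi\,\kappa(v)\frac{d\xi\,d\zeta}W.$$

For fixed $T$, their density ratio on $\{\|v\|\le T\}$ is uniformly $1+o_P(1)$ by (16), and their masses there are $O_P(1)$.

On $\{\|v\|>T\}$ both have mass at most $O_P(1)/T$. For $\mu_1$ this follows from (11) and (12). For $\mu_2$, (16) gives $\|h\|\le C_A(1+\|v\|)$ on $E_A$. Then (6) gives $\mu(E_A\cap\{\|v\|\le t\})\le C_At^D$ for $t\ge1$, and the decay of $\kappa$ yields the bound.

It follows that $\mu_1$ and $\mu_2$ differ by $o_P(1)$ in total variation on $E_A$, uniformly in $\lambda$. By (13), the same is true after normalization. The $u$-marginal of $\mu_2$ is proportional to

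$$e^{L_n(Ru)}M_\epsilon(ru)\,1(\|u\|\le A)\,du.$$

By (4), it is asymptotically $\mathcal N(\Sigma R'\Delta_n,\Sigma)$ conditioned on $\|u\|\le A$. For large $n$, the normalized $\mu_1$ is $\tilde\Pi_{n,\lambda}$ conditioned on $\|u\|\le A$. Letting $A\to\infty$ and using Theorem 1 gives convergence in total variation. The inequality $\|\cdot\|_\alpha^2\le\|\cdot\|_0\|\cdot\|_{2\alpha}$ and the moment bounds complete (a).

In (b) we have $\zeta=\epsilon v$. Under $\mu_2$, the pair $(u,v)$ has density proportional to $e^{L_n(Ru)}\kappa(v)\chi(ru,\epsilon v)$ on $\|u\|\le A$. The last factor is bounded and tends to one, uniformly for bounded $(u,v)$ and $\lambda\in I_n$. The same argument therefore gives the product limit.

For (c), the difference $\sqrt n\{\phi(\theta)-\phi(\theta_0)\}-\Lambda'h$ is bounded by $C\|h\|$ in absolute value, and it tends to zero uniformly for bounded $h$. By Theorem 1 and (a),

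$$\sup_{\lambda\in I_n}\int\big|\sqrt n\{\phi(\theta)-\phi(\theta_0)\}-\Lambda'Ru\big|\,d\Pi_{n,\lambda}=o_P(1).$$

So the quasi-posterior law of $\sqrt n\{\phi(\theta)-\phi(\theta_0)\}-\Lambda'V\Delta_n$ converges to $\mathcal N(0,\Lambda'V\Lambda)$ in the $1$-Wasserstein distance, in probability and uniformly in $\lambda$. Its mean and quantiles converge as well, which gives the two expansions.

If $R'\Omega R=R'H_0R$, then $V\Omega V=V$, so $\Lambda'V\Delta_n\to_d\mathcal N(0,\Lambda'V\Lambda)$. This variance is positive when $R'\Lambda\ne0$. The leading terms of the expansions do not involve $\lambda$, so the coverage statement holds for any selection of $\lambda\in I_n$. ∎

**Proof of Proposition 2.** In (a) and (b), mass refers to the measure $e^{n\hat Q_n}\kappa(g/\epsilon)\,d\theta$, and $e^{n\hat Q_n}\le1$.

For (a), choose $0<a<1/2$ with $\log\lambda_n\ge3a^2n$ along a subsequence, and let $g(\theta)=\theta(\theta-a)^2$. Along that subsequence the mass of $[-1,a/2]$ is at most $C\epsilon$. With probability tending to one, the mass of $[a-\sqrt\epsilon,a]$ is at least $\sqrt\epsilon\,e^{-1-na^2}$. The ratio is at most $Ce^{-na^2/2}\to0$.

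For (b), $\epsilon/r^N\to0$ along a subsequence. Choose sample sizes $n_j$ whose scales satisfy, with $x_j=jr_j$,

$$x_1\le1/3,\qquad x_{j+1}\le\epsilon_j^{1/N}\le r_je^{-5j^2}.$$

Let $\varphi$ be smooth, zero on $[1,2]$ and one outside $[1/2,3]$. Put $g(\theta)=\theta^N\prod_j\varphi(\theta/x_j)$. The intervals $[x_j/2,3x_j]$ are disjoint, so $|g^{(i)}(\theta)|\le C|\theta|^{N-i}$ for $i\le N$ and $\theta\ne0$. Hence $g^{(N-1)}$ is Lipschitz.

At sample size $n_j$, the mass of $\{|\theta|\le x_j/2\}$ is at most $3x_{j+1}+C\epsilon_j^{1/N}\le Cr_je^{-5j^2}$. When $|Z|\le j$, the mass of $[x_j,2x_j]$ is at least $r_je^{-9j^2/2}$. So the quasi-posterior probability of $|h|\le j/2$ tends to zero in probability.

For (c), suppose $\underline\lambda_n\le Cn^{(\ell-1)/2}$ along a subsequence, and take $\lambda=\underline\lambda_n$. Then $\|v\|\le C\|h\|^\ell$ near $\theta_0$, so $\|v\|\le1$ on a fixed ball in $h$, and $W\asymp r^K$. By (11) and (12), the density of $h$ under $\tilde\Pi_{n,\lambda}$ is bounded away from zero in probability on that ball. Since $k<K$, the map $h\mapsto h-RS'h$ is a nonzero linear map. By Theorem 1, the second claim of Theorem 3(a) fails. ∎
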